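# How Many Bits of Context Does a Controller Need? The Worst-Case Advice Complexity of Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware controllers for microgrids use operator messages to anticipate load and generation. We determine how long such messages must be to guarantee a prescribed performance against worst-case disturbances. The plant is known, and an instructor who knows the disturbance sends a message to a causal controller. We allow any finite-horizon linear-quadratic problem, including time-varying dynamics and partial, noisy measurements. The target may be any positive definite quadratic bound on the regret, such as a competitive ratio or an $\mathcal H_\infty$ level, imposed on a bounded range of disturbances with an additive tolerance. We prove that the minimal message length equals the value of an explicit convex program, up to a term logarithmic in the number of control variables and in the ratio of range to tolerance. The lower bound covers all nonlinear controllers. The upper bound uses one linear feedback law and a nonconstructive codebook of open-loop signals. For time-invariant state feedback, we obtain the exact long-run bit rate of every competitive ratio above one, in closed form for scalar plants. For scalar storage with bounded disturbances, we also give an explicit scheme that needs only logarithmic preview and tolerates false instructions.

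## I. Introduction

A microgrid controller must charge or discharge its storage before it knows the coming imbalance between generation and load. Much of its avoidable cost comes from events that an operator knew about in advance, such as a scheduled computing job.

Wu, Ai, Bartels and Li [1] bring this knowledge into model predictive control (MPC). Their InstructMPC turns text into a disturbance forecast, using a language model whose last layer is tuned online. They bound the regret against the best last layer, and they observe on a campus microgrid that days with more context tend to bring larger savings.

That guarantee compares different readers of the same text. It leaves open what the text itself can be worth. How much must an operator say to keep the cost within 10% of the clairvoyant optimum, whatever happens? And how should the controller be built to use it?

We answer both questions for linear-quadratic control. The answer has a simple form: $b$ nats of instruction are worth as much as the right to multiply the controller's error by a causal contraction of determinant $e^{-b}$. The contraction and the controller can be optimized together by convex programming.

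*a) Predictions and worst-case control.* Real-valued predictions in linear-quadratic control are studied in [2]–[5], and language-based previews in [1], [6]. Without instructions, the optimal regret level and competitive ratio are known [7]–[9]; [7] obtains the former from a Nehari problem. These results describe the zero-bit end of our tradeoff. We count bits as in online computation with advice [10]. We know of no earlier characterization of worst-case advice complexity for linear-quadratic control.

*b) Information constraints.* Data-rate theorems and rate–cost tradeoffs [11]–[15] concern encoders that observe the past. Martins, Dahleh and Doyle [16] give a Bode-type limitation for preview through a channel of finite capacity. Closest in aim are Chahrour and Jurado [17], who solve a stochastic consumption problem with an information constraint on foresight. Our scalar corollary is a worst-case counterpart of their solution, and we claim no priority for the shape of the scalar curve.

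Closest in method is source coding with feedforward [18], [19], which treats a given random source. We borrow its causal factorization of densities, together with Gaussian replacement as in [13] and the idea of a least favorable source [20]. Without any measurements, our problem becomes the covering of an ellipsoid [21].

Our contributions are as follows.

1. **A formula for the instruction length.** Theorem IV.1 determines the minimal length up to a logarithmic term that does not depend on the plant matrices. It allows time-varying plants and output feedback.
2. **An optimal architecture.** Up to that term, an instruction never needs to change the feedback law. It only needs to select an additive open-loop signal.
3. **The exact rate of each competitive ratio.** For time-invariant state feedback, Theorem IV.2 gives the long-run rate as a convex program whose size does not depend on the horizon. For the battery of [1], ratio 1.1 takes 5.4 bits per day in the long run. MPC with a forecast computed from the instruction alone takes about 1200.
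4. **An explicit and robust scheme.** For scalar storage with bounded disturbances, Theorem IV.3 shrinks the regret of any given controller by a chosen factor on every sequence, up to $O(\log T)$. False instructions add at most $O(\log T)$ to that controller's regret.

## II. Preliminaries and Problem Formulation

Logarithms are natural, $[T]=\{0,\dots,T-1\}$, and $\|\cdot\|$ is the Euclidean or operator norm. Vectors and matrices are split into blocks by time. A matrix is *causal* if it is block lower triangular, and *strictly causal* if its diagonal blocks also vanish.

### A. Microgrid Energy Management Model

The model of [1], started from rest, is

$$x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\qquad J=\sum_{t\in[T]}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T. \tag{1}$$

Here $x_t\in\mathbb R^n$ is the state-of-charge deviation, $u_t\in\mathbb R^m$ is the grid exchange, and $w_t$ is generation minus load. A single battery has $A=B=1$. We write $J^\star(w)=\min_uJ$ for the clairvoyant cost and call $J-J^\star$ the *regret*.

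**Assumption 1.** In (1), $(A,B)$ is stabilizable, $Q,R\succ0$, $P$ is the stabilizing solution of the discrete algebraic Riccati equation, and the state is measured.

Define

$$\Lambda=R+B^\top PB,\quad K=\Lambda^{-1}B^\top PA,\quad F=A-BK,\quad \Xi=\Lambda^{-1/2}B^\top,\quad H=\Xi^\top\Xi,$$

$$G=\sum_{j\ge0}F^jH(F^\top)^j,\qquad \Pi=P^{-1}-H-FP^{-1}F^\top .$$

The following completion of squares is essentially that of [2], [3]. Appendix B includes a proof.

**Lemma 1.** Under Assumption 1, let $a_t=-\Lambda^{1/2}(u_t+Kx_t)$, $z_T=0$ and $z_t=Pw_t+F^\top z_{t+1}$. Then

$$J-J^\star=\sum_{t\in[T]}\|a_t-\Xi z_t\|^2,\qquad J^\star=z_0^\top(P^{-1}-H)z_0+\sum_{t=1}^{T-1}z_t^\top\Pi z_t. \tag{2}$$

The form $J^\star$ and the matrices $\Pi$ and $P^{-1}-G$ are positive definite.

### B. General Plants and Measurements

The main theorem does not need Assumption 1. Let $w\in\mathbb R^d$ collect all unknown quantities over the horizon, and consider the known plant

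$$x_{t+1}=A_tx_t+B_tu_t+E_tw,\qquad y_t=C_tx_t+D_tw,\qquad x_0=0. \tag{3}$$

The cost is quadratic, with state weights $Q_0,\dots,Q_T\succeq0$ and input weights $R_t\succ0$. A *controller* chooses $u_t\in\mathbb R^m$ as a Borel function of $y_0,\dots,y_t$. Since $D_t$ acts on all of $w$, the measurements may include noisy numerical forecasts.

Put $N=mT$. The cost is strictly convex in $u\in\mathbb R^N$, so a Cholesky factorization gives

$$J-J^\star=\|a-Zw\|^2,\qquad a=Lu,$$

with $L$ causal and invertible. Let $Uw$ be the measurement sequence when $u=0$. A controller can subtract the effect of its own past inputs from $y$. Controllers therefore correspond to Borel maps $a=\alpha(w)$ whose block $t$ depends only on $(Uw)_{\le t}$.

For (1) we use the variable $a$ of Lemma 1 instead. Then $(Zw)_t=\Xi z_t$, and the information at time $t$ is $w_0,\dots,w_{t-1}$.

### C. Contextual Control with Finitely Many Instructions

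An instructor who knows $w$ picks an instruction $i$ from a finite set $\mathcal I$. The system then runs a controller $\alpha^i$. This covers every deterministic way of interpreting text, including language models tuned online. If text arrives over time, take $\mathcal I$ to be the set of possible transcripts; our lower bound then still applies.

**Definition 1.** For $\Omega\succ0$ and $\rho\ge1$, the *advice complexity* $\mathcal A(\Omega,\rho)$ is the least value of $\log|\mathcal I|$ for which there are controllers $(\alpha^i)_{i\in\mathcal I}$ with

$$\min_{i\in\mathcal I}\|\alpha^i(w)-Zw\|^2\le w^\top\Omega w+1\qquad\text{whenever } w^\top\Omega w\le\rho^2. \tag{4}$$

The usual criteria are special cases, provided the resulting form is positive definite:

| Criterion | $w^\top\Omega w$ |
|---|---|
| Competitive ratio $c$ | $(c-1)J^\star(w)$ |
| Regret level $\gamma$ | $\gamma^2w^\top w$ |
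| $\mathcal H_\infty$ level $\gamma$ | $\gamma^2w^\top w-J^\star(w)$ |

The range $\rho^2$ and the tolerance $1$ appear because finitely many instructions cannot in general serve all scales. By homogeneity, only their ratio matters.

## III. Instructed Control for Energy Management

### A. The Design Program

Let $\mathcal S$ be the convex set of pairs $(S,Y)$ in which $Y$ is causal and $S$ is an $N\times N$ lower triangular matrix with positive diagonal and $\|S\|\le1$. Define

$$\boxed{\ \mathcal B(\Omega)=\min_{(S,Y)\in\mathcal S}\Big\{-\log\det S\ :\ (SZ-YU)^\top(SZ-YU)\preceq\Omega\Big\}.\ } \tag{5}$$

The objective is $-\sum_i\log S_{ii}$, and Schur complements turn the constraints into linear matrix inequalities. Small positive multiples of $(I,0)$ are feasible. Sublevel sets are compact in $(S,YU)$, so the minimum is attained.

With $s_i(\cdot)$ denoting singular values, an equivalent expression is

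$$\mathcal B(\Omega)=\min_{Y_0\text{ causal}}\ \sum_i\log^+s_i(X_0),\qquad X_0=(Z-Y_0U)\Omega^{-1/2}. \tag{6}$$

Indeed, if $(S,Y)$ is feasible and $Y_0=S^{-1}Y$, then $s_i(X_0)\le s_i(S^{-1})$, and every $s_i(S^{-1})$ is at least one. Conversely, given $Y_0$, raise to one all eigenvalues of $X_0X_0^\top$ that lie below one. Write the result as $(S^\top S)^{-1}$ by Cholesky factorization. Then $(S,SY_0)$ is feasible and has the same value.

In particular, $\mathcal B=0$ exactly when some linear controller has regret at most $w^\top\Omega w$ for all $w$, with no instructions.

### B. The Control Framework

The instructions come from the following covering lemma, proved in Appendix A.

**Lemma 2.** Let $S$ be an invertible $N\times N$ matrix with $\|S\|\le1$, and let $\rho\ge1$. There is a set $\mathcal C\subset\mathbb R^N$ with $|\mathcal C|\le e^9N\rho^3/|\det S|$ such that

$$\min_{b\in\mathcal C}\|x-b\|^2\le\|Sx\|^2+1\qquad\text{whenever }\|Sx\|\le\rho .$$

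> **Algorithm 1: Instructed control**
>
> 1. *Offline.* Solve (5), set $Y_0=S^{-1}Y$, and take $\mathcal C$ from Lemma 2.
> 2. *Instructor.* Send the index of the point $b\in\mathcal C$ nearest to $(Z-Y_0U)w$.
> 3. *Controller.* For $t\in[T]$, set $a_t=(Y_0Uw)_t+b_t$ and apply the corresponding input $u_t$.

As in [1], the instruction is translated into a trajectory. The difference is that the feedback $Y_0$ is designed together with the instructions. By (6), it may allow very large errors in a few directions, because these take few bits to describe.

## IV. Theoretical Guarantee

*a) Optimality of the framework.* Our main result is that no scheme, however nonlinear, needs substantially fewer bits than Algorithm 1.

**Theorem IV.1.** For every plant (3), and more generally for every pair $(Z,U)$, all $\Omega\succ0$ and $\rho\ge1$ satisfy

$$\mathcal B(\Omega)-2\log(N+2)-\frac{N+1}{2\rho^2}\ \le\ \mathcal A(\Omega,\rho)\ \le\ \mathcal B(\Omega)+\log N+3\log\rho+9 .$$

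Algorithm 1 achieves the upper bound. In particular, $\mathcal A=\mathcal B\pm O(\log N)$ when $\sqrt N\le\rho\le N^{O(1)}$.

The lower bound rests on a comparison with linear schemes, also proved in Appendix A. Write $X=SZ-YU$.

**Lemma 3.** Let $w\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$. Let $(\alpha^\iota)$ be countably many controllers, with positive weights $\omega_\iota$ of sum at most one. Let $\iota(w)$ be a Borel selection such that $\alpha^{\iota(w)}(w)$ has finite second moments. Then

$$\mathbb E\log\frac1{\omega_{\iota(w)}}+\frac12\mathbb E\|\alpha^{\iota(w)}(w)-Zw\|^2\ \ge\ \inf_{(S,Y)\in\mathcal S}\Big\{-\log\det S+\frac12\operatorname{tr}(X\Sigma X^\top)\Big\}.$$

*Proof of Theorem IV.1.* Replacing $Z$ and $U$ by $Z\Omega^{-1/2}$ and $U\Omega^{-1/2}$, we may assume $\Omega=I$.

*Upper bound.* Let $\|w\|\le\rho$ and $x=(Z-Y_0U)w$. Then $\|Sx\|=\|Xw\|\le\|w\|$. The regret of Algorithm 1 is $\|x-b\|^2$, which is at most $\|w\|^2+1$ by Lemma 2. The same lemma bounds $\log|\mathcal C|$.

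*A least favorable distribution.* For $(S,Y)\in\mathcal S$ and $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le N$, let

$$\mathcal L(S,Y,\Sigma)=-\log\det S+\tfrac12\operatorname{tr}(X\Sigma X^\top)-\tfrac12\operatorname{tr}\Sigma .$$

Then

$$\max_\Sigma\mathcal L=-\log\det S+\tfrac N2(\|X\|^2-1)_+\ \ge\ -\log\det S+N\log^+\|X\|\ \ge\ \mathcal B .$$

The last step holds because $(S,Y)/\max\{1,\|X\|\}$ is feasible in (5).

The function $\mathcal L$ is continuous, convex in $(S,Y)$, and affine in $\Sigma$, which ranges over a compact convex set. By Sion's minimax theorem [22], some $\Sigma$ in that set satisfies

$$\mathcal L(S,Y,\Sigma)\ge\mathcal B\qquad\text{for all }(S,Y)\in\mathcal S. \tag{7}$$

*Lower bound.* Let $(\alpha^i)_{i\in\mathcal I}$ satisfy (4). For integers $j\ge1$, define rescaled controllers and weights

$$\alpha^{j,i}(w)=\frac{\sqrt j}{\rho}\,\alpha^i\!\Big(\frac{\rho w}{\sqrt j}\Big),\qquad \omega_{j,i}=\frac1{|\mathcal I|\,j(j+1)} .$$

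Given any $w$, take $j=\lfloor\|w\|^2\rfloor+1$. By (4), some $i$ satisfies

$$\|\alpha^{j,i}(w)-Zw\|^2\le\|w\|^2+j/\rho^2 .$$

Select the first such $i$. For $w\sim\mathcal N(0,\Sigma)$ we have $\mathbb Ej\le N+1$, so Jensen's inequality gives $\mathbb E\log(j(j+1))\le2\log(N+2)$. Lemma 3 and (7) now give

$$\log|\mathcal I|+2\log(N+2)+\frac12\operatorname{tr}\Sigma+\frac{N+1}{2\rho^2}\ \ge\ \mathcal B+\frac12\operatorname{tr}\Sigma. \qquad\blacksquare$$

*b) The rate of a competitive ratio.* For the microgrid model, the horizon can be removed from the program.

**Theorem IV.2.** Under Assumption 1, fix $c>1$ and let $w^\top\Omega_Tw=(c-1)J^\star(w)$. If $\rho_T\to\infty$ and $\log\rho_T=o(T)$, then $\mathcal A(\Omega_T,\rho_T)/T\to r(c)$. Here $r(c)$ is the minimum of $-\log\det S$ subject to

$$FMF^\top+(S\Xi+VF^\top)^\top(S\Xi+VF^\top)\preceq M, \tag{8a}$$

$$[S\ \ V]^\top[S\ \ V]\preceq\operatorname{diag}(I,\ G-M), \tag{8b}$$

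$$M\preceq(c-1)(P^{-1}-G). \tag{8c}$$

The variables are a lower triangular $S\in\mathbb R^{m\times m}$ with positive diagonal, $V\in\mathbb R^{m\times n}$, and a symmetric $M\in\mathbb R^{n\times n}$. Moreover, $r(c)=0$ if and only if

$$c\ge c_0:=\frac1{1-\lambda_{\max}(PG)} .$$

Thus every ratio below $c_0$ requires a number of bits linear in $T$. The proof is in Appendix B.

For comparison, call a scheme *forecast-only* if $u_t+Kx_t$ depends only on $t$ and the instruction. This includes the MPC of [1] with a frozen last layer, for any language model.

**Corollary IV.1.** In Theorem IV.2, let $n=m=1$, $B\ne0$ and $1<c<c_0$. Put $f=|F|$ and $\sigma=\sqrt{(c-1)/(c_0-1)}$. Then

$$r(c)=\log\frac{1+f\sigma}{f+\sigma}.$$

The optimal rate among forecast-only schemes is $\log(1/\sigma)$. For a single battery, $c_0=1+1/f$.

*c) Robustness of the framework.* Algorithm 1 trusts an instructor who knows the whole future. For scalar storage with bounded disturbances, both requirements can be relaxed.

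A *baseline* is any rule that computes a number $\hat z_t$ from past disturbances and the exogenous context received so far, and applies $u_t=-Kx_t-\Lambda^{-1}B\hat z_t$. InstructMPC, including its online tuning, is a baseline.

**Theorem IV.3.** Under Assumption 1, let $n=m=1$, $B\neq0$, $F=f\in(0,1)$, $|w_t|\le W$ and $T\ge2$. Fix a baseline and $\sigma\in[0,1)$. There is an explicit scheme whose instructor previews the disturbances and the baseline's outputs $O(\log T)$ steps ahead, and sends at most

$$T\log_2\frac{1+f\sigma}{f+\sigma}+O(\log T)$$

bits on a fixed schedule. Let $\mathrm{Reg}_0$ be the baseline's regret. On every sequence of disturbances and contexts:

1. if the bits are correct, then $J-J^\star\le\sigma^2\,\mathrm{Reg}_0+O(\log T)$;
2. if the bits are arbitrary, then $J-J^\star\le\mathrm{Reg}_0+O(\log T)$.

The implied constants depend only on the plant, $W$ and $\sigma$.

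The scheme and its proof are in Appendix D.

## V. Numerical Results

We evaluate Corollary IV.1 for the tracking experiment of [1]. Its stated values $A=B=1$, $Q=10^{-4}$ and $P=10^{-2}$ give $R=f=0.99$ through the Riccati equation. Hence $c_0\approx2.01$. A day has 720 two-minute steps.

| Competitive ratio | Optimal scheme (bits/day) | Best forecast-only scheme (bits/day) |
|---|---|---|
| 1.5 | 1.8 | 365 |
| 1.1 | 5.4 | 1201 |
| 1.01 | 8.6 | 2397 |

These are values of the long-run formulas, not simulations. Over a horizon of a few days, the logarithmic terms are not negligible. In the long run, designing the feedback together with the instructions shortens them by a factor of about 200 to 280.

## VI. Conclusion

We have determined the worst-case advice complexity of linear-quadratic control up to a logarithmic term. It is the value of a convex program, and linear feedback plus an instructed open-loop signal achieves it. The lower bound limits every language interface with a given number of possible messages.

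The upper bounds assume a known plant and an instructor with accurate foresight, and the general codebook is not constructed efficiently. Efficient codebooks, hard storage limits and price-based costs are not treated here.

## Appendix A. Proofs of the Lemmas for Theorem IV.1

### Proof of Lemma 2

We use Lovász's theorem [23]. Suppose that subsets of a finite set, each of size at most $\Delta$, carry nonnegative weights of total $\tau$, and that each point receives weight at least one. Then at most $\tau(1+\log\Delta)$ of the subsets cover the set.

Only $S^\top S$ matters, so after a rotation we may take $S=\operatorname{diag}(s_i)$ with $0<s_i\le1$. If $S=I$, take $\mathcal C=\{0\}$. Otherwise let

$$D=(I-S^2)^{1/2},\qquad \delta=\|D\|_{\mathrm F},\qquad \varepsilon=\frac1{9\rho},\qquad g\sim\mathcal N(0,I_N).$$

*Step 1: a likelihood ratio.* Fix $x$ with $\|Sx\|\le\rho$. For $\lambda>0$, let $\mu_\lambda$ be the law of $\lambda S^{-1}Dg$, and let $\nu_\lambda$ be the law of $D^2x-\lambda Dg$. Both are nondegenerate Gaussians on the range of $D$, and $\mu_\lambda$ does not depend on $x$. We have

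$$\frac{d\mu_\lambda}{d\nu_\lambda}(b)=\det S\cdot\exp\frac{\|x-b\|^2-\|Sx\|^2}{2\lambda^2}. \tag{9}$$

For a coordinate with $d_i^2=1-s_i^2>0$, this follows from

$$(b_i-d_i^2x_i)^2-s_i^2b_i^2=d_i^2\big[(x_i-b_i)^2-s_i^2x_i^2\big].$$

A coordinate with $s_i=1$ has $b_i=0$ and contributes a factor of one.

*Step 2: a fractional cover.* Define the shell

$$\mathcal R_x=\{b:\ \|Sx\|\le\|x-b\|\le\|Sx\|+\varepsilon\}.$$

By (9), $\mu_\lambda(\mathcal R_x)\ge\det S\cdot\nu_\lambda(\mathcal R_x)$ for every $\lambda$.

We have $\mathbb E\|Dg\|^2=\delta^2$ and $\mathbb E\|Dg\|^4\le3\delta^4$. By the Paley–Zygmund and Markov inequalities, the event $\delta/2\le\|Dg\|\le4\delta$ has probability at least $3/16-1/16=1/8$.

Put $\lambda_j=j\varepsilon/(4\delta)$ and $k=\lceil16\rho/\varepsilon\rceil\le145\rho^2$. On that event, the numbers $\varphi_j=\|S^2x+\lambda_jDg\|$ satisfy

$$\varphi_0\le\|Sx\|,\qquad|\varphi_j-\varphi_{j-1}|\le\varepsilon,\qquad\varphi_k\ge k\varepsilon/8-\rho\ge\|Sx\| .$$

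So some $j\in\{1,\dots,k\}$ has $\|Sx\|\le\varphi_j\le\|Sx\|+\varepsilon$. Under $\nu_\lambda$, the vector $x-b$ has the law of $S^2x+\lambda Dg$. Hence $\sum_{j=1}^k\nu_{\lambda_j}(\mathcal R_x)\ge1/8$, and the measure

$$\mu=\frac8{\det S}\sum_{j=1}^k\mu_{\lambda_j}$$

gives every shell $\mathcal R_x$ mass at least one.

*Step 3: rounding.* Let $\mathcal X$ be a maximal $\varepsilon$-separated subset of $\{x:\|Sx\|\le\rho\}$. Each $b$ defines a subset $\{x\in\mathcal X:b\in\mathcal R_x\}$. This subset lies within distance $2\rho$ of $b$, so by volume it has at most $(1+4\rho/\varepsilon)^N\le(37\rho^2)^N$ points.

Weight each subset by the $\mu$-measure of the points $b$ that define it. Lovász's theorem gives a set $\mathcal C$ that meets $\mathcal R_x$ for every $x\in\mathcal X$, with

$$|\mathcal C|\le\frac{8k}{\det S}\big(1+N\log(37\rho^2)\big)\le\frac{8\cdot145\rho^2\cdot5N\rho}{\det S}\le\frac{e^9N\rho^3}{\det S}.$$

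Any $x$ with $\|Sx\|\le\rho$ is within $\varepsilon$ of $\mathcal X$, so some $b\in\mathcal C$ has $\|x-b\|\le\|Sx\|+3\varepsilon$. Squaring adds at most $6\rho\varepsilon+9\varepsilon^2<1$ to $\|Sx\|^2$. $\blacksquare$

### Proof of Lemma 3

Write $w=\Sigma^{1/2}g$, where $g$ has the standard Gaussian density $\phi$. The row spaces of $U_{\le t}\Sigma^{1/2}$ increase with $t$. In an orthonormal basis adapted to them, $g$ splits into possibly empty blocks $g_0,\dots,g_T$, such that $(Uw)_{\le t}$ and $g_{\le t}$ are linear functions of each other for $t\in[T]$.

Fix $\varepsilon>0$ and let $a=\alpha^{\iota(w)}(w)+\varepsilon\xi$, with $\xi$ an independent standard Gaussian vector. The second-moment matrix of $(g,a)$ is nonsingular. Let $\pi$ be the centered Gaussian density with that covariance. Its $g$-marginal is $\phi$.

Factor $\pi$ into conditional densities in the order

$$g_0,\ a_0,\ g_1,\ a_1,\ \dots,\ a_{T-1},\ g_T .$$

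This gives $\pi=\pi_1\pi_2$, where $\pi_1$ collects the factors for the $g_t$ and $\pi_2$ those for the $a_t$.

*Step 1: counting.* Fix $\iota$ and $\xi$. The function $g\mapsto\pi_1(g,\alpha^\iota(w)+\varepsilon\xi)$ integrates to one. To see this, integrate over $g_T,g_{T-1},\dots,g_0$ in turn, using that block $t$ of $\alpha^\iota$ depends only on $g_{\le t}$. Bounding the selected term by the sum over all $\iota$ gives

$$\mathbb E\Big[\omega_{\iota(w)}\frac{\pi_1(g,a)}{\phi(g)}\Big]\le\sum_\iota\omega_\iota\le1 .$$

By Jensen's inequality, the left side of the lemma plus $\varepsilon^2N/2$ is at least

$$\mathbb E\Big[\log\frac{\pi_1(g,a)}{\phi(g)}+\frac12\|a-Zw\|^2\Big]. \tag{10}$$

*Step 2: passing to the Gaussian law.* The integrand in (10) is a constant plus a quadratic form in $(g,a)$. Its expectation is therefore unchanged if $(g,a)$ has density $\pi$. Also $\pi_1/\phi=\pi(a\mid g)/\pi_2$.

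For fixed $g$, the function $\pi_2(g,\cdot)$ is the density of a recursion in which $a_t$ is a linear function of $(g_{\le t},a_{<t})$ plus independent Gaussian noise. It is thus the density of $\mathcal N(Y_0Uw,\Gamma)$, for a causal $Y_0$ and a matrix $\Gamma\succ0$ that do not depend on $g$.

Gibbs' inequality now bounds the conditional expectation of the integrand, given $g$, from below by

$$-\log\int\pi_2(g,a)\,e^{-\|a-Zw\|^2/2}\,da=\frac12\log\det(I+\Gamma)+\frac12\big\|(I+\Gamma)^{-1/2}(Z-Y_0U)w\big\|^2 .$$

Let $S$ be the inverse of the lower Cholesky factor of $I+\Gamma$, and let $Y=SY_0$. Then $S^\top S=(I+\Gamma)^{-1}$, so $(S,Y)\in\mathcal S$. The last display equals $-\log\det S+\frac12\|Xw\|^2$. Take expectations, bound by the infimum over $\mathcal S$, and let $\varepsilon\to0$. $\blacksquare$

## Appendix B. Proof of Theorem IV.2

### Proof of Lemma 1

Let $v_t(x)=x^\top Px+2x^\top F^\top z_t$. The Riccati equation gives

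$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+\|\Lambda^{1/2}(u+Kx)\|^2 .$$

Using $Ax+Bu=Fx+B(u+Kx)$ and $Pw_t=z_t-F^\top z_{t+1}$, we obtain

$$\begin{aligned}&x_t^\top Qx_t+u_t^\top Ru_t+v_{t+1}(x_{t+1})-v_t(x_t)\\&\qquad=\|a_t-\Xi z_t\|^2+z_t^\top(P^{-1}-H)z_t-z_{t+1}^\top FP^{-1}F^\top z_{t+1}.\end{aligned}$$

Summing over $t$ gives (2), since a clairvoyant controller can set $a_t=\Xi z_t$.

Zero cost forces $x=0$ and $u=0$, and hence $w=0$. So $J^\star$ is positive definite. The map $w\mapsto z$ is bijective, so (2) with $T=2$ gives $\Pi\succ0$. Finally, $P^{-1}-G=\sum_{j\ge0}F^j\Pi(F^\top)^j\succ0$. $\blacksquare$

### Proof of the theorem

By Theorem IV.1, the limit follows once we show $\mathcal B(\Omega_T)/T\to r(c)$.

The constraints (8) define a convex set, because $X\mapsto X^\top X$ is matrix convex. They imply $0\preceq M\preceq G$. The triple $(S,V,M)=(\varepsilon I,0,\varepsilon^2G)$ is feasible for small $\varepsilon>0$, and sublevel sets are compact. So $r(c)$ is finite and attained.

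Let $O_t$ be the block column with entries $\Xi(F^\top)^{t-s}$ for $s=0,\dots,t$. Then $G_t=O_t^\top O_t$ increases to $G$. If $w$ vanishes before time $t$, then $z_s=(F^\top)^{t-s}z_t$ for $s\le t$. Telescoping in (2) gives

$$(Zw)_{\le t}=O_tz_t,\qquad J^\star(w)\ge z_t^\top(P^{-1}-G_t)z_t, \tag{11}$$

with equality if $w$ also vanishes after time $t$.

*Lower bound.* Let $(\mathbf S,Y)$ solve (5). Write $\mathbf S_{[t]}$ for the leading principal submatrix through time $t$, and $[X_t\ \ S_t]$ for its last block row. Define

$$M_t=O_t^\top\mathbf S_{[t]}^\top\mathbf S_{[t]}O_t,\qquad V_t=X_tO_{t-1},$$

with $V_0=0$ and $M_{-1}=G_{-1}=0$. Since $O_t$ consists of $O_{t-1}F^\top$ stacked on $\Xi$,

$$M_t=FM_{t-1}F^\top+(S_t\Xi+V_tF^\top)^\top(S_t\Xi+V_tF^\top). \tag{12}$$

Applying the contraction $\mathbf S_{[t]}$ to vectors $(O_{t-1}\xi,\xi')$ gives

$$[S_t\ \ V_t]^\top[S_t\ \ V_t]\preceq\operatorname{diag}(I,\ G_{t-1}-M_{t-1}). \tag{13}$$

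Now take $w$ supported at time $t$, so that $z_t=Pw_t$ is arbitrary. Since $YU$ is strictly causal, $(YUw)_{\le t}=0$. The constraint in (5) and the equality case of (11) give

$$M_t\preceq(c-1)(P^{-1}-G_t). \tag{14}$$

Average (12)–(14) over $t$ and use matrix convexity. All variables are bounded uniformly in $T$, and the averages of $M_t$ and $M_{t-1}$ differ by $O(1/T)$. Every limit point of the averaged triples therefore satisfies (8). By convexity, the objective at the averaged $S_t$ is at most

$$-\frac1T\sum_t\log\det S_t=\frac{\mathcal B(\Omega_T)}T .$$

Hence $\liminf\mathcal B(\Omega_T)/T\ge r(c)$.

*Upper bound.* The triple $(I,0,G)$ satisfies (8a) and (8b). Mix it, with weight $1/T$, into an optimal triple. The resulting $(S,V,M)$ satisfies (8a), (8b) and

$$-\log\det S\le r(c),\qquad G/T\preceq M\preceq G,\qquad M\preceq\kappa^2(c-1)(P^{-1}-G),$$

where $1\le\kappa\le1+O(1/T)$. The first inequality holds because the diagonal entries of $S$ can only increase.

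To avoid a start-up transient, we add at most $n$ rows to $Z$. Write $G=\tilde O_{-1}^\top\tilde O_{-1}$ with $\tilde O_{-1}$ of full row rank. Let $\tilde O_t$ consist of $\tilde O_{t-1}F^\top$ stacked on $\Xi$, so that $\tilde O_t^\top\tilde O_t=G$ for all $t$. Let $\tilde Zw$ consist of $\tilde O_{-1}F^\top z_0$ stacked on $Zw$. If $w$ vanishes before time $t$, then $(\tilde Zw)_{\le t}=\tilde O_tz_t$.

We construct causal contractions $\tilde S_{[t]}$ such that

$$\tilde M_t:=\tilde O_t^\top\tilde S_{[t]}^\top\tilde S_{[t]}\tilde O_t\preceq M .$$

Since $G/T\preceq M\preceq G$, there is a symmetric $\tilde S_{[-1]}$ with eigenvalues in $[T^{-1/2},1]$ and $\tilde M_{-1}=M$.

Given $\tilde S_{[t-1]}$, put $\Delta=(I-\tilde S_{[t-1]}^\top\tilde S_{[t-1]})^{1/2}$. The Gram matrix of $\Delta\tilde O_{t-1}$ is $G-\tilde M_{t-1}\succeq G-M$. By (8b), the map

$$(\xi',\ \Delta\tilde O_{t-1}\xi)\ \mapsto\ S\xi'+V\xi$$

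is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain. This gives a contraction $[S\ \ \Gamma]$ with $\Gamma\Delta\tilde O_{t-1}=V$. Set

$$\tilde S_{[t]}=\begin{bmatrix}\tilde S_{[t-1]}&0\\ \Gamma\Delta&S\end{bmatrix}.$$

This matrix is a contraction, because $\|\Gamma\Delta\xi+S\xi'\|^2\le\|\Delta\xi\|^2+\|\xi'\|^2$. The computation (12) and the constraint (8a) give $\tilde M_t\preceq M$, which completes the induction.

Let $\tilde S=\tilde S_{[T-1]}$. By (11), every $w$ that vanishes before time $t$ satisfies

$$\|(\tilde S\tilde Zw)_{\le t}\|^2\le z_t^\top Mz_t\le\kappa^2\,w^\top\Omega_Tw. \tag{15}$$

Arveson's distance formula [24] states that the operator-norm distance from a block matrix to the strictly causal matrices is the maximum over $t$ of the norm of its submatrix with rows $\le t$ and columns $\ge t$. Count the added rows as part of time 0. Write $\Omega_T=L_\Omega^\top L_\Omega$ with $L_\Omega$ lower triangular, and apply the formula to $\tilde S\tilde ZL_\Omega^{-1}$. By (15), there is a strictly causal $\tilde Y$ with

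$$\|(\tilde S\tilde Z-\tilde Y)\Omega_T^{-1/2}\|\le\kappa .$$

The matrix $\tilde S^{-1}\tilde Y$ is strictly causal. The singular values of $(\tilde Z-\tilde S^{-1}\tilde Y)\Omega_T^{-1/2}$ are at most those of $\kappa\tilde S^{-1}$, which are all at least one. Deleting the added rows cannot increase singular values. So (6) gives

$$\mathcal B(\Omega_T)\le-\log\det\tilde S+(N+n)\log\kappa\le Tr(c)+\tfrac n2\log T+O(1).$$

*The zero-rate threshold.* If $r(c)=0$, an optimal $S$ is a triangular contraction with positive diagonal and determinant one, so $S=I$. Then (8b) forces $V=0$, and (8a) gives $M\succeq G$. By (8c), $G\preceq(c-1)(P^{-1}-G)$, which is equivalent to $c\ge c_0$. Conversely, if $c\ge c_0$, then $(I,0,G)$ is feasible. $\blacksquare$

## Appendix C. Proof of Corollary IV.1

In the scalar case,

$$H=(1-f^2)G,\qquad \Pi=(1-f^2)(P^{-1}-G),\qquad c_0-1=\frac G{P^{-1}-G}=\frac H\Pi .$$

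Write $S=s$, $V=v\sqrt G$ and $M=\mu^2G$ with $\mu\ge0$. After a possible change of the sign of $v$, the constraints (8) read

$$\big|s\sqrt{1-f^2}-fv\big|\le\mu\sqrt{1-f^2},\qquad v^2\le(1-s^2)(1-\mu^2),\qquad\mu\le\sigma .$$

For $0<s\le1$, a suitable $v$ exists exactly when $s\le\mu$ or

$$(1-f^2)(s-\mu)^2\le f^2(1-s^2)(1-\mu^2).$$

Since $(s-\mu)^2+(1-s^2)(1-\mu^2)=(1-s\mu)^2$, the two cases together say $s-\mu\le f(1-s\mu)$. Equivalently, $s\le(f+\mu)/(1+f\mu)$. This bound increases with $\mu$, so $\mu=\sigma$ is optimal and gives the formula for $r(c)$.

Forecast-only schemes are the schemes for the same $Z$ with $U=0$. By (2), both $Z$ and $\Omega_T$ are diagonal in the coordinates $z$. Thus $T-1$ singular values of $Z\Omega_T^{-1/2}$ equal $\sqrt{H/((c-1)\Pi)}=1/\sigma$, and the remaining one does not depend on $T$. Theorem IV.1 and (6) give the rate $\log(1/\sigma)$.

For $A=B=1$ we have $PH=1-f$. Hence $PG=1/(1+f)$ and $c_0=1+1/f$. $\blacksquare$

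## Appendix D. Proof of Theorem IV.3

Let $\bar z=PW/(1-f)$, so that $|z_t|\le\bar z$. By (2), a controller that uses estimates $\hat z_t$ has regret $H\sum_t(z_t-\hat z_t)^2$. Clipping the baseline to $[-\bar z,\bar z]$ cannot increase its regret, so we assume that it is clipped.

*Step 1: the signal to be described.* Let $p=(f+\sigma)/(1+f\sigma)\in[f,1)$. Set $\zeta_T=\hat z_T=0$, and define

$$\zeta_t=Pw_t+p\,\zeta_{t+1}-(p-f)\hat z_{t+1},\qquad z_t'=p\sigma\hat z_t+(1-p\sigma)\zeta_t. \tag{16}$$

Put $e_t=z_t-\hat z_t$, $e_t'=z_t-z_t'$ and $\eta_t=z_t-\zeta_t$. Then $\eta_{T-1}=0$, and

$$e_t'=p\sigma e_t+(1-p\sigma)\eta_t,\qquad\eta_{t-1}=p\eta_t-(p-f)e_t,$$

where the second equation at $t=0$ defines $\eta_{-1}$.

Let $\beta_1=\sqrt{1-f^2}$, $\beta_2=\sqrt{1-\sigma^2}$ and $\ell=\beta_1\beta_2/(1+f\sigma)$. The two equations say that

$$\begin{bmatrix}\beta_1e_t'\\ \beta_2\eta_{t-1}\end{bmatrix}=\begin{bmatrix}p&\ell\\-\ell&p\end{bmatrix}\begin{bmatrix}\beta_1\sigma e_t\\ \beta_2\eta_t\end{bmatrix}.$$

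Since $p^2+\ell^2=1$, this matrix is a rotation. Summing squared norms over $t$, the $\eta$ terms telescope, and we obtain

$$\|e'\|\le\sigma\|e\|. \tag{17}$$

*Step 2: the bit stream.* We send $\zeta_t$ by successive bisection, a device familiar from control with limited data rates [11]. Describing a weighted sum of future samples is likewise used in feedforward coding [25].

We have $|\zeta_t|\le\bar\zeta:=(PW+\bar z)/(1-p)$. With $k=O(\log T)$ steps of preview, the instructor can compute $\zeta_t$ from (16) to within $p^k\bar\zeta\le1/(2T^2)$.

Both parties keep an estimate $\hat\zeta$ and a radius $\delta$, initially $0$ and $\bar\zeta$. At time $t$ they proceed as follows.

1. While $\delta>1/T$, the instructor sends one bit saying whether its value of $\zeta_t$ is at least $\hat\zeta$. The estimate moves by $\delta/2$ in the indicated direction, and $\delta$ is multiplied by $(1+1/T)/2$.
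2. The controller computes $z_t''$ by clipping $p\sigma\hat z_t+(1-p\sigma)\hat\zeta$ to $[-\bar z,\bar z]$.
3. Once $w_t$ and $\hat z_{t+1}$ are known, $\hat\zeta$ becomes $\big(\hat\zeta-Pw_t+(p-f)\hat z_{t+1}\big)/p$, and $\delta$ becomes $\delta/p$.

The radius does not depend on the data, so the schedule is fixed. It never falls below $\min\{\bar\zeta,1/(2T)\}$. The total number $n_T$ of bits therefore satisfies

$$n_T\log\frac2{1+1/T}\le T\log\frac1p+O(\log T),$$

which gives the stated count.

With correct bits, each operation preserves the property that $\hat\zeta$ is within $\delta$ of the current $\zeta_t$. For the bisection, this holds because the instructor's error is at most $\delta/(2T)$. So $|z_t-z_t''|\le|e_t'|+1/T$. By (17) and $\|e\|\le2\bar z\sqrt T$,

$$\sum_t(z_t-z_t'')^2\le\big(\sigma\|e\|+T^{-1/2}\big)^2\le\sigma^2\|e\|^2+O(1). \tag{18}$$

*Step 3: the safeguard.* Choose $h=O(\log T)$ with $f^h\le1/T$. Let $z_t^h=\sum_{j<h}f^jPw_{t+j}$, with $w_s=0$ for $s\ge T$. This number lies in $[-\bar z,\bar z]$, is known at time $t+h$, and is within $\bar z/T$ of $z_t$.

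For square loss with outcomes and predictions in $[-\bar z,\bar z]$, the exponentially weighted average of two experts with learning rate $1/(8\bar z^2)$ has total loss at most that of the better expert plus $8\bar z^2\log2$ [26, Sec. 3.3]. Following [27], run one copy on each residue class modulo $h$, with experts $\hat z_t$ and $z_t''$ and outcomes $z_t^h$. Apply $u_t=-Kx_t-\Lambda^{-1}B\tilde z_t$, where $\tilde z_t$ is the resulting prediction.

Replacing $z_t^h$ by $z_t$ changes each cumulative loss by $O(1)$. So, for arbitrary bits,

$$\sum_t(z_t-\tilde z_t)^2\le\min\Big\{\|e\|^2,\ \sum_t(z_t-z_t'')^2\Big\}+O(h).$$

Multiplying by $H$ proves claim 2. Together with (18), it also proves claim 1. $\blacksquare$
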